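# Estimation of continuous linear splines with free knots: the minimax risk is almost quadratic in the number of cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous linear spline on a partition of $[0,1]^d$ into $K$ convex cells is determined, up to finitely many choices, by $(d+1)K$ coefficients. We show that it nevertheless cannot be estimated from $n$ observations at the rate $K/n$. There is an absolute constant $c$ such that, in every fixed dimension $d\ge c$, the minimax $L_2$ error is at least of order $K^{2-c/d}/n$ for $n\ge K^c$. This holds for the uniform design, and even if the linear functions from which the spline is built are known. Least squares over maxima of minima of linear functions attains $K^2/n$ up to a logarithmic factor. So the exponent two of that estimate is the best one valid in all dimensions. The proof constructs splines on $K$ non-overlapping convex cells which admit $K^{2-c/d}$ independent local modifications. It also gives an almost quadratic lower bound on the number of parameters of neural networks of logarithmic depth which represent such splines.

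*Key words and phrases:* Convex partition, free knot spline, maxima of minima of linear functions, minimax lower bound, nonparametric regression, rate of convergence.

*MSC 2020 subject classifications:* Primary 62G08; secondary 62C20, 41A15, 52B11.

## 1 Introduction

**1.1 Scope of this paper.** Bagirov, Clausen and Kohler (2009) proposed maxima of minima of linear functions as a way to fit a multivariate linear spline whose knots are completely free. Their error bound is proportional to the length of the max-min formula. The natural size of a spline, however, is its number $K$ of cells. A cell may border on all the others, so the formula obtained from the cells has length $K^2$.

This looks wasteful. By continuity, the wall between two cells with different linear functions lies where these functions agree, so it contributes no new parameter. One therefore expects a better estimate to reach the rate $K/n$, as is possible for univariate splines, regression trees and convex splines. We show that no such estimate exists, and that in high dimension almost all of the factor $K^2$ is necessary.

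**1.2 Regression estimation.** We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with
$$Y=m(X)+\xi .$$
Here $X$ has distribution $\mu$ on $[0,1]^d$, and $\xi$ is standard normal and independent of $X$. The minimax risk of a class $\mathcal M$ of regression functions is
$$R_n(\mathcal M,\mu)=\inf_{\hat m}\ \sup_{m\in\mathcal M}\ \mathbf E\int|\hat m(x)-m(x)|^2\mu(dx).$$
The infimum extends over all estimates, which may depend on $\mathcal M$ and $\mu$.

**1.3 Definition of the splines and of the estimate.** Let $\mathcal S_K$ be the set of continuous functions $f:[0,1]^d\to\mathbb R$ with the following property: the cube is the union of at most $K$ convex polytopes with nonempty and pairwise disjoint interiors, on each of which $f$ is linear. These polytopes are the *cells*. As for regression trees, they need not meet face to face. Put $\mathcal S_K(B)=\{f\in\mathcal S_K:\|f\|_\infty\le B\}$.

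The *max-min estimate* $m_{n,K}$ is a minimizer of $\sum_{i=1}^n|f(X_i)-Y_i|^2$ among the functions
$$f(x)=\max_{k=1,\dots,K}\ \min_{l=1,\dots,K}\ (a_{k,l}\cdot x+b_{k,l}),$$
truncated at $\pm\log(n)$.

**1.4 Main results.** Let $\mu$ be uniform. We prove that for an absolute constant $c$, all $d\ge c$, all large $K$ and all $n\ge K^c$,
$$\frac{K^{2-c/d}}{16\,n}\ \le\ R_n(\mathcal S_K(1),\mu)\ \le\ c(d)\cdot\frac{K^2\log(n)^3}{n}.$$
The upper bound is attained by $m_{n,K}$ and follows easily from known results. The lower bound is the contribution of this paper.

The lower bound also changes nonparametric rates. Suppose that $m$ can be approximated by splines with $K$ cells with error $K^{-\alpha}$. Counting coefficients predicts the rate $n^{-2\alpha/(2\alpha+1)}$. We show that the optimal distribution-free exponent tends instead to $2\alpha/(2\alpha+2)$ as $d\to\infty$.

**1.5 Discussion of related results.** Minimax risks of order $K/n$, up to logarithmic factors, are known for univariate free knot splines (Shen, Han and Han (2020)), for rectangular partitions (Chatterjee and Goswami (2021); see also Diakonikolas, Li and Voloshinov (2020)) and for convex splines (Han and Wellner (2016)). Balázs (2026) gives a computable max-min estimate which is nearly optimal for Lipschitz functions. Spaces of general convex partitions are studied by León and Ziegler (2015).

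Every spline can be obtained from its own linear functions by taking maxima and minima (Ovchinnikov (2002)). Hence $\mathcal S_K$ is contained in finitely many families with $(d+1)K$ real parameters each. Our result shows that the choice of the family can cost far more than the parameters.

The corresponding question for neural networks asks how large a network must be to represent a spline with $K$ convex pieces. Chen, Garudadri and Rao (2022) give a quadratic upper bound, and Zanotti (2025) gives a linear one for $d=2$. We know of no published superlinear lower bound in terms of $K$, either for the minimax risk or for the number of parameters at logarithmic depth.

The proof uses several known ideas. Turning polynomials into linear functions by lifting is standard in computational geometry (Yao and Yao (1985)). That the same planes can be assembled into different continuous surfaces is familiar from roofs over polygons (Aichholzer et al. (1995)). The cyclic rule in Lemma 2 is of the kind studied by Bosshard and Gärtner (2017) as pseudo unique sink orientations. Lemma 5 adapts Lemma 3 of Bagirov, Clausen and Kohler (2009), and the passage to risks is Assouad's method (Tsybakov (2009), Chapter 2).

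**1.6 Notations.** Linear functions may have a constant term. The letter $c$ denotes positive absolute constants, and $c(d)$ and $c(d,\alpha)$ denote positive constants depending only on their arguments. Their values may change from one occurrence to the next. The constant $c_1$ is fixed by Theorem 1.

**1.7 Outline of the paper.** Section 2 states the construction and the risk bounds. Section 3 applies the construction to neural networks. Section 4 contains all proofs.

## 2 Analysis of the rate of convergence

Our main theorem provides a spline which can be modified independently at almost $K^2$ places without leaving $\mathcal S_K$.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $d\ge c_1$ and $K\ge K_0(d)$, and set*
$$\gamma=2-c_1/d,\qquad N=\lceil K^\gamma\rceil .$$
*Then there are continuous functions $f_0,\psi_1,\dots,\psi_N:[0,1]^d\to[0,1]$ and a number $b\ge K^{-c_1}$ such that:*

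*a) The sets $\{\psi_i>0\}$ are pairwise disjoint, $\|\psi_i\|_\infty=1$ and $b\le\int\psi_i^2\,dx\le 2b$.*

*b) For every $H\subseteq\{1,\dots,N\}$, the function $f_H=f_0+\sum_{i\in H}\psi_i$ belongs to $\mathcal S_K$ and takes values in $[0,1]$.*

*c) The linear pieces of all $f_H$ come from a single list of at most $K^{c_1/d}$ linear functions.*

It leads to the following bounds on the risk.

**Theorem 2.** *a) Let $d\ge1$, $n\ge2$ and $1\le K\le n$. For every $\mu$ and every $m$ with $\|m\|_\infty\le1$,*
$$\mathbf E\int|m_{n,K}-m|^2d\mu\le c(d)\frac{K^2\log(n)^3}{n}+2\inf_{f\in\mathcal S_K}\int|f-m|^2d\mu .$$

*b) Let $d$, $K$ and $\gamma$ be as in Theorem 1. If $\mu$ is uniform on $[0,1]^d$ and $n\ge K^{c_1}$, then*
$$R_n(\mathcal S_K(1),\mu)\ge\frac{K^\gamma}{16n}.$$

*c) For the same $d$ and $K$ there is a distribution $\mu$ such that, for all $n\ge1$ and $B>0$,*
$$R_n(\mathcal S_K(B),\mu)\ge\frac1{16}\min\Big\{B^2,\frac{K^\gamma}{n}\Big\}.$$

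Next we consider regression functions which are only close to splines.

**Definition 1.** *For $\alpha>0$, let $\mathcal A_\alpha$ consist of all $m:[0,1]^d\to[-1,1]$ with $\inf_{f\in\mathcal S_K}\|f-m\|_\infty\le K^{-\alpha}$ for every $K\ge1$.*

**Corollary 1.** *Let $d\ge c_1$ and $\alpha>0$. For all sufficiently large $n$,*
$$c(d,\alpha)\,n^{-\frac{2\alpha}{2\alpha+2-c_1/d}}\le\sup_\mu R_n(\mathcal A_\alpha,\mu)\le c(d,\alpha)\Big(\frac{\log(n)^3}{n}\Big)^{\frac{2\alpha}{2\alpha+2}} .$$
*The upper bound is attained by a max-min estimate.*

**Remark 1.** Nothing of this kind happens for $d\le2$. In the plane at most $3K$ pairs of cells share a segment, so the cells have at most $10K$ sides in total and can be cut into at most $10K$ triangles. By Lemma 5 and inequality (12) below, $10K$ minima of four linear functions then give the rate $K\log(n)^3/n$.

**Remark 2.** Let $\delta>0$ and $d>c_1\max\{1,1/\delta\}$. By Theorem 2 b) with $n=\lceil K^{c_1}\rceil$, no estimate satisfies the inequality in part a) with $K^{2-\delta}$ in place of $K^2$, whatever constants and powers of $\log(n)$ are allowed. This rules out the usual oracle inequality with a penalty proportional to the number of coefficients.

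**Remark 3.** The constant $c_1$ produced by the proof is very large, and we have not tried to reduce it. We do not determine the exact exponent for a given $d\ge3$, and we do not treat partitions which are required to be face to face.

## 3 Application to neural networks

Consider feedforward networks with activation function $\max\{0,z\}$ and a linear output unit. Their parameters are one weight per edge and one bias per unit. By Lemma 5, every $f\in\mathcal S_K$ is computed by such a network with $O(dK^2)$ parameters and $O(\log K)$ layers. At this depth, no smaller exponent is valid in all dimensions.

**Corollary 2.** *Let $d$, $K$ and $\gamma$ be as in Theorem 1. Assume that every $f\in\mathcal S_K(1)$ is approximated on $[0,1]^d$, with uniform error less than $1/2$, by a network with at most $W$ parameters and at most $\Lambda$ layers. The architecture may depend on $f$. Then*
$$W\cdot\Lambda\ge c(d)\,\frac{K^\gamma}{\log(K)^2}.$$

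## 4 Proofs

We first build a polytope with $r^2$ small *holes*, joined by only $O(r)$ convex *arms*. Its $h$-fold product has $r^{2h}$ holes, and the spline can be raised at any subset of them. Each linear piece of the spline depends on a single factor. In all but a bounded number of factors we will merge the holes into arms, which leaves about $r^h$ cells. The main difficulty is to do this without overlaps, for an arbitrary subset of holes. This is the purpose of Lemmas 2 and 3.

Fix integers $h\ge2$ and $r\ge509$. Let $\Sigma=\{1,2,3,4\}\times\{1,2\}$ and $\Sigma_a=\{(a,1),(a,2)\}$. Put $\theta_k=1$ for $k\in\Sigma_1\cup\Sigma_3$ and $\theta_k=-1$ for $k\in\Sigma_2\cup\Sigma_4$. A *type* is a nonempty subset $S$ of $\Sigma$. We give the types distinct numbers $s(S)\in\{1,\dots,255\}$.

Let $\Gamma=\{1,\dots,r\}^2$. A *line of type $S$* is a nonempty set
$$\ell=\{w\in\Gamma:\ w_1-s(S)w_2=z\},\qquad z\in\mathbb Z.$$
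Lines of different types count as different. There are at most $cr$ lines, every point of $\Gamma$ lies on exactly one line of each type, and two different lines share at most one point. For $\ell$ of type $S$, put $\pi_k(\ell)=-1$ if $k\in S$ and $\pi_k(\ell)=1$ otherwise.

Define homogeneous polynomials of degree 508 by
$$p_S(w)=\prod_{S'\ne S}(w_1-s(S')w_2)^2,\qquad p=\sum_Sp_S,\qquad q_k=p-9\sum_{S\ni k}p_S .$$
They satisfy
$$p\ge1\ \text{ on }\mathbb Z^2\setminus\{0\},\qquad |q_k|\le8p,\qquad\sum_{k\in\Sigma}q_k\le-p. \tag{1}$$
If $v,w$ lie on a line $\ell$ of type $S$, then $p_{S'}(w-v)=0$ for $S'\neq S$. Hence $\pi_k(\ell)q_k(w-v)\ge p(w-v)$ for all $k$.

Let $\phi(w)\in\mathbb R^{d_0}$ be the vector of all nonconstant monomials in $w$ of degree at most 508, divided by $r^{508}$. Let $\Omega\subseteq[0,1]^{d_0}$ be the convex hull of $\phi(\Gamma)$. No nonzero polynomial of degree at most 508 vanishes on $\Gamma$, so $\Omega$ has nonempty interior. Its vertices lie in $r^{-508}\mathbb Z^{d_0}$, so its volume is at least $r^{-c}$. It has at most $r^{2d_0}$ facets.

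Every polynomial of degree at most 508 is a linear function of $\phi(w)$. Define linear functions $\lambda_v$, $q_{k,v}$ and $V_\ell$ on $\mathbb R^{d_0}$ by
$$\lambda_v(\phi(w))=p(w-v),\quad q_{k,v}(\phi(w))=q_k(w-v),\quad V_\ell(\phi(w))=(w_1-s(S)w_2-z)^2 .$$
On $\Omega$ all $\lambda_v$ and $V_\ell$ take values in $[0,M]$, for some $M$ with $1\le M\le r^c$. The following linear inequalities hold on $\phi(\Gamma)$ by integrality and the properties above, and therefore on $\Omega$:
$$\lambda_v+\lambda_{v'}\ge1\ \ (v\ne v'),\qquad V_\ell+\lambda_v\ge1\ \ (v\notin\ell),\qquad V_\ell+V_{\ell'}\ge1\ \ (\ell\cap\ell'=\emptyset), \tag{2}$$
$$V_\ell\le M\lambda_v\ \ (v\in\ell),\qquad\lambda_v\le M(V_\ell+V_{\ell'})\ \ (\ell\ne\ell',\ v\in\ell\cap\ell'), \tag{3}$$
$$\pi_k(\ell)q_{k,v}\ge\lambda_v-9MV_\ell\ \ (v\in\ell). \tag{4}$$

Set
$$\rho=\frac1{100M^2},\qquad\epsilon=\frac{\rho}{160hM^2},\qquad\tau=16M\epsilon,\qquad I=[0,\epsilon],$$
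so that $h\tau=\rho/(10M)$. A variable $t\in I$ will represent the value of the spline. For $(x,t)\in\Omega\times I$ define
$$\begin{aligned}
u_{k,v}&=2\epsilon+q_{k,v}-\theta_kt,\qquad\qquad \zeta_v=\tfrac12-\lambda_v-t,\\
u_k&=\max_{\ell:\ \pi_k(\ell)=1}\ \min\Big\{\tfrac12-V_\ell-\theta_kt,\ \min_{v\in\ell}u_{k,v}\Big\},\\
\nu_\ell&=\min\Big\{\tfrac14-V_\ell-t,\ \min_{v\in\ell,\,k\in\Sigma}\big(\rho-\tfrac12\lambda_v+\pi_k(\ell)u_{k,v}-2t\big)\Big\},\qquad\nu=\max_\ell\nu_\ell .
\end{aligned}$$
Each linear function occurring here is a nonzero multiple of $g(x)-t$ for a nonconstant linear function $g$. Let $\mathcal G$ be the set of these $g$. It has at most $cr^2$ elements. A point $(x,t)$ is *regular* if $t\ne g(x)$ for all $g\in\mathcal G$.

The *holes* and the *arms* are the convex sets
$$D_v=\{u_{k,v}>0\text{ for all }k\},\qquad A_\ell=\{\nu_\ell>0\}\cap\{\pi_k(\ell)u_{k,v}>0\text{ for all }v\in\ell,\ k\in\Sigma\}.$$

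**Lemma 1.** *Within the set of regular points the following holds.*

*a) $\{\lambda_v<\epsilon/8\}\subseteq D_v\subseteq\{\lambda_v<16\epsilon\}$. For $v\in\ell$,*
$$D_v\subseteq\{V_\ell<\tau\}\subseteq\{V_\ell<h\tau\}\subseteq\{\nu_\ell>0\}.$$

*b) On $A_\ell$ the function $u_k$ has sign $\pi_k(\ell)$, and on $D_v$ all $u_k$ are positive. The set $\{\nu>0\}$ is the disjoint union of all arms and holes.*

*c) If $\nu_\ell>0$ and $\pi_k(\ell)=1$, then $u_k>0$ if and only if $u_{k,v}>0$ for all $v\in\ell$.*

*d) If the type of $\ell$ has one element, then $A_\ell\cup\bigcup_{v\in\ell}D_v$ coincides with a convex polyhedron.*

**Proof.** a) By (1), $u_{k,v}\ge\epsilon-8\lambda_v$ and $\sum_ku_{k,v}\le16\epsilon-\lambda_v$. This gives the first two inclusions, and then (3) gives $V_\ell<\tau$ on $D_v$. By (4),
$$\pi_k(\ell)u_{k,v}-\tfrac12\lambda_v-2t\ge\tfrac12\lambda_v-9MV_\ell-5\epsilon\qquad(v\in\ell). \tag{5}$$
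If $V_\ell<h\tau$, the right-hand side exceeds $-\rho$, and $V_\ell+t<1/4$. Hence $\nu_\ell>0$.

b) Call a point *near $v$* if $\lambda_v\le2\rho$. At such a point, every line $\ell$ through $v$ has $V_\ell\le2M\rho$, and $\lambda_{v'}\ge1-2\rho$ for $v'\ne v$. So (5) gives
$$V_\ell+t<\tfrac14,\qquad\pi_k(\ell)u_{k,v'}>\tfrac12\lambda_{v'}+2t\qquad(\ell\ni v,\ \ v'\in\ell\setminus\{v\},\ \ k\in\Sigma). \tag{6}$$
Points of $D_v$ are near $v$. Any line $\ell\ni v$ with $\pi_k(\ell)=1$ therefore shows that $u_k>0$ on $D_v$.

Now consider a point of $A_\ell$. If $\pi_k(\ell)=1$, the term of $\ell$ in the definition of $u_k$ is positive. If $\pi_k(\ell)=-1$, the term of every $\ell'$ with $\pi_k(\ell')=1$ is negative. Indeed, either $\ell'$ meets $\ell$ in some $v$, and then $u_{k,v}<0$, or $V_{\ell'}>3/4$ by (2). This proves the statement on signs. Together with (2), it shows that arms and holes are pairwise disjoint. They lie in $\{\nu>0\}$ by definition and by a).

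Conversely, take a point with $\nu_\ell>0$ which is not in $A_\ell$. Then $\pi_k(\ell)u_{k,v}<0$ for some $v\in\ell$ and some $k$. Since $\nu_\ell>0$, we get $\rho-\lambda_v/2-2t>0$, so the point is near $v$. Let $S'=\{k:u_{k,v}<0\}$. If $S'$ is empty, the point is in $D_v$. Otherwise let $\ell'$ be the line of type $S'$ through $v$. The inequalities defining $A_{\ell'}$ which involve $v$ hold by the choice of $S'$ and because $\rho-\lambda_v/2-2t>0$. The others hold by (6). So the point is in $A_{\ell'}$.

c) On $A_\ell$ both conditions hold. At any other point with $\nu_\ell>0$, we have just found $v\in\ell$ such that $u_k$ and $u_{k,v}$ have the same sign. By (6), $u_{k,v'}>0$ for the remaining $v'\in\ell$.

d) Consider the convex polyhedron given by $\nu_\ell>0$ and by $u_{k,v}>0$ for all $v\in\ell$ and all $k$ with $\pi_k(\ell)=1$. By b) and c), it consists of those points of $\{\nu_\ell>0\}$ which lie in a hole or in an arm of the same type as $\ell$. By a) and (2), this is the stated set. □

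We now pass to products and count convex pieces.

**Definition 2.** *A subset of $\Omega^i\times I$ is* negligible *if it lies in finitely many hyperplanes, none of the form $\{t=\mathrm{const}\}$. For $Z\subseteq\Omega^i\times I$, let $\kappa(Z)$ be the least number of convex polyhedra which partition $Z$ up to a negligible set. For $Z_1,\dots,Z_i\subseteq\Omega\times I$, put*
$$Z_1\otimes\dots\otimes Z_i=\{(x_1,\dots,x_i,t):\ (x_j,t)\in Z_j\text{ for all }j\}.$$

From now on, identities between such sets and assertions of convexity are meant up to negligible sets. The quantity $\kappa$ is subadditive for disjoint unions and submultiplicative for $\otimes$. It does not increase under intersection with a convex polyhedron. By the bound on the number of cells of a hyperplane arrangement,
$$\kappa(Z)\le r^c\quad\text{if }Z\subseteq\Omega\times I\text{ is a Boolean combination of }O(r^2)\text{ halfspaces}. \tag{7}$$

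On $\Omega^i\times I$ define
$$U_0=\min_{j\le i}\nu(x_j,t),\qquad U_a=\min_{j\le i}\ \min_{k\in\Sigma_a}u_k(x_j,t)\quad(a=1,\dots,4).$$
For $J\subseteq\{1,2,3,4\}$ let
$$Z^i_J=\{U_0>0,\ U_a<0\text{ for }a\in J,\ U_a>0\text{ for }a\notin J\},\qquad Z^i_{\rm out}=\{U_0<0\}.$$
For $\mathbf v=(v_1,\dots,v_i)\in\Gamma^i$ put $D_{\mathbf v}=D_{v_1}\otimes\dots\otimes D_{v_i}$, and for $H\subseteq\Gamma^i$ put $D_H=\bigcup_{\mathbf v\in H}D_{\mathbf v}$. By Lemma 1, $Z^i_\emptyset$ is the disjoint union of the $r^{2i}$ sets $D_{\mathbf v}$.

The next lemma will allow us to remove all these sets from a product without using a hole on its own as a factor.

**Lemma 2.** *Let $D,P,Q$ be three symbols. The set $\{D,P,Q\}^i\setminus\{(D,\dots,D)\}$ is the disjoint union of $2^i$ products whose factors are among $\{P\}$, $\{Q\}$, $\{D,P\}$ and $\{D,Q\}$.*

**Proof.** For $e\in\{P,Q\}^i$, let $e_0$ be the element of $\{P,Q\}$ different from $e_i$. Form the product whose $j$-th factor is $\{D,e_j\}$ if $e_j=e_{j-1}$, and $\{e_j\}$ otherwise. A word $w$ belongs to it if and only if
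$$e_j=w_j\ \text{ whenever }w_j\ne D,\qquad e_j=e_{j-1}\ \text{ whenever }w_j=D.$$
If some $w_j\ne D$, these equations have exactly one solution $e$, found by starting at $j$ and going once around the cycle. If all $w_j=D$, they imply $e_i=e_0$, which is impossible. □

The central lemma puts an arbitrary subset of the holes back.

**Lemma 3.** *For $1\le i\le h$, $a\in\{1,2,3,4\}$ and every $H\subseteq\Gamma^i$,*
$$\kappa\big(Z^i_{\{a\}}\cup D_H\big)\le c^ir^{i+c}.$$

**Proof.** Denote the types $\{(a,1)\}$, $\{(a,2)\}$ and $\Sigma_a$ by $P$, $Q$ and $R$. Let $D=\bigcup_vD_v$, and let $T$ be the union of $D$ and of all arms of these three types. Write $Z=Z^i_{\{a\}}$. By Lemma 1 b),
$$T=\{\nu>0,\ u_k>0\text{ for }k\notin\Sigma_a\},\qquad Z=T^{\otimes i}\setminus D^{\otimes i}.$$
Lemma 1 d) gives $\kappa(T)\le cr$. By Lemma 1 a) and c),
$$T\cap\{V_\ell<i\tau\}\text{ is convex for every line }\ell\text{ of type }P,\ Q\text{ or }R. \tag{8}$$

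*Step 1: two families of convex sets.* Call a tuple $L=(\ell_1,\dots,\ell_i)$ of lines *primary* if each line has type $P$ or $Q$, and *auxiliary* if all have type $R$. We also regard $L$ as the subset $\ell_1\times\dots\times\ell_i$ of $\Gamma^i$. For both kinds of tuples put
$$B_L=\Big\{(x,t)\in T^{\otimes i}:\ \sum_{j=1}^iV_{\ell_j}(x_j)<i\tau\Big\}.$$
This set is convex by (8). Removing $B_L$ from a convex subset of $T^{\otimes i}$ amounts to intersecting with a halfspace, so it preserves convexity. Lemma 1 a), (2) and (3) give three further properties.

(i) $D_{\mathbf v}\subseteq B_L$ if $\mathbf v\in L$, and $D_{\mathbf v}\cap B_L=\emptyset$ otherwise.

(ii) The sets $B_{L'}$ of different auxiliary tuples $L'$ are disjoint.

(iii) Let $L$ be primary, $L'$ auxiliary and $(x,t)\in B_L\cap B_{L'}$. Then $L\cap L'$ consists of a single $\mathbf v$, and $\lambda_{v_j}(x_j)\le2Mh\tau<1/2$ for all $j$. By (2), this $\mathbf v$ is determined by $x$ alone.

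For auxiliary $L'$, let $B^*_{L'}$ be obtained from $B_{L'}$ by removing every primary $B_L$ for which $L\cap L'=\{\mathbf v\}$ with $\mathbf v\notin H$. These are at most $(cr)^i$ disjoint convex sets. Let $B^*$ be their union.

Every $\mathbf v$ lies in exactly one auxiliary tuple and in at least one primary tuple. A primary and an auxiliary tuple share at most one element. So (i) gives $B^*\cap D^{\otimes i}=D_H$. Hence $Z\cup D_H$ is the disjoint union of $B^*$ and $Z\setminus B^*$, and it remains to partition $Z\setminus B^*$.

*Step 2: elimination of $H$.* Let $A$ be the union of all primary $B_L$. It contains $D^{\otimes i}$ and all the sets $B_{L'}\setminus B^*_{L'}$. Therefore $Z\setminus(A\cup B^*)$ is obtained from $T^{\otimes i}$ by removing all $B_L$ of both kinds. This gives
$$\kappa\big(Z\setminus(A\cup B^*)\big)\le\kappa(T)^i\le(cr)^i.$$

Now let $C$ be a convex subset of one primary $B_L$, and let $L'$ be auxiliary. If $L\cap L'=\{\mathbf v\}$ with $\mathbf v\in H$, then $C\cap B^*_{L'}=C\cap B_{L'}$ by (iii). In all other cases $C\cap B^*_{L'}$ is empty. So $C\setminus B^*$ is convex.

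It therefore suffices to partition $Z\cap A$ into $c^ir^{i+c}$ convex sets, each contained in one primary $B_L$.

*Step 3: partition of $Z\cap A$.* In this step all lines have type $P$ or $Q$. Let $V=\min_\ell V_\ell$, so that $A=T^{\otimes i}\cap\{\sum_jV(x_j)<i\tau\}$. By (8), the sets
$$Y_\ell=T\cap\{V_\ell=V<\tau\},\qquad Y'_\ell=T\cap\{\tau<V_\ell=V<i\tau\}$$
are convex.

Consider first the points of $A$ with $V(x_j)>\tau$ for some $j$. They lie in $Z$, because $V<\tau$ on $D$. They are partitioned by the sets $B_L\cap(C_1\otimes\dots\otimes C_i)$, where $L$ is primary, $C_j\in\{Y_{\ell_j},Y'_{\ell_j}\}$, and $C_j=Y'_{\ell_j}$ at least once. There are at most $(cr)^i$ such sets.

The rest of $Z\cap A$ is $Y^{\otimes i}\setminus D^{\otimes i}$, where $Y=\bigcup_\ell Y_\ell$. Call a convex set *thin* if it lies in $T\cap\{V_\ell<\tau\}$ for some $\ell$. A product of $i$ thin sets lies in a primary $B_L$.

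Let $Y_P$ be the union of the sets $A_\ell\cap\{V_\ell<\tau\}$ over the lines of type $P$. Define $Y_Q$ likewise, and put $Y_0=Y\setminus(D\cup Y_P\cup Y_Q)$. By Lemma 1 a) and d), each of
$$Y,\quad Y_P,\quad Y_Q,\quad D\cup Y_P,\quad D\cup Y_Q,\quad D\cup Y_P\cup Y_Q$$
is a disjoint union of at most $cr$ thin sets. Applying (7) to the sets $Y_0\cap Y_\ell$ shows that $Y_0$ is a disjoint union of at most $r^c$ thin sets.

Classify the points of $Y^{\otimes i}\setminus D^{\otimes i}$ by the first factor, if any, in which they lie in $Y_0$. This gives the $i$ products
$$(D\cup Y_P\cup Y_Q)^{\otimes(j-1)}\otimes Y_0\otimes Y^{\otimes(i-j)}$$
and the remainder $(D\cup Y_P\cup Y_Q)^{\otimes i}\setminus D^{\otimes i}$. By Lemma 2, the remainder is a disjoint union of $2^i$ products with factors $Y_P$, $Y_Q$, $D\cup Y_P$ and $D\cup Y_Q$. Splitting every factor into thin sets gives at most $c^ir^{i+c}$ convex sets of the required kind. □

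**Lemma 4.** *Let $1\le i\le h$. Let $E$ be a union of some of the sets $Z^i_{\rm out}$, $Z^i_J$ $(J\ne\emptyset)$ and $D_{\mathbf v}$ $(\mathbf v\in\Gamma^i)$. Assume that if some $D_{\mathbf v}$ occurs in the union, then so does some $Z^i_{\{a\}}$. Then $\kappa(E)\le c^ir^{i+c}$.*

**Proof.** By Lemma 3 it is enough to treat $Z^i_{\rm out}$ and each $Z^i_J$ with $J\neq\emptyset$.

For $Z^i_{\rm out}$, classify the points by the first $j$ with $\nu(x_j,t)<0$. Then use $\kappa(\{\nu>0\})\le cr$, which follows from Lemma 1 b) and d), and $\kappa(\{\nu<0\})\le r^c$, which follows from (7).

For $Z^i_J$, choose $a\in J$ and let $T$ be as in the proof of Lemma 3. Classify the points of $\{U_0>0\}$ by recording, for each factor, whether the point lies in $T$ and, if not, the type of its arm. This gives at most $c^i$ classes. Consider a class with $i'$ factors in $T$. Its intersection with $Z^i_J$ is empty, or is the whole class, or is obtained by restricting these $i'\ge1$ factors to $Z^{i'}_{\{a\}}$. Each other factor is a disjoint union of at most $cr$ arms. The bound follows from $\kappa(T)\le cr$ and Lemma 3 with $H=\emptyset$. □

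**Proof of Theorem 1.** *Step 1: the functions.* For $H\subseteq\Gamma^h$ define on $\Omega^h\times I$
$$G_H=\min\Big\{U_0,\ \max\big\{\min\{U_1,-U_2\},\ \min\{U_3,-U_4\},\ \min\{U_1,U_3,C_H\}\big\}\Big\},$$
where $C_H=\max_{\mathbf v\in H}\min_j\zeta_{v_j}(x_j,t)$. The third term is omitted if $H$ is empty.

Call $J\subseteq\{1,2,3,4\}$ *good* if
$$(2\in J\text{ and }1\notin J)\quad\text{or}\quad(4\in J\text{ and }3\notin J).$$
If all $(x_j,t)$ are regular, then $G_H\ne0$, and
$$\begin{aligned}&G_H<0&&\text{on }Z^h_{\rm out},\\&G_H>0\iff J\text{ is good}&&\text{on }Z^h_J,\ J\ne\emptyset,\\&G_H>0\iff\mathbf v\in H&&\text{on }D_{\mathbf v}.\end{aligned}\tag{9}$$
For the second line, note that the third term can be positive only if $J\subseteq\{2,4\}$, and then $J$ is good anyway. For the third line, note that on $D_v$ we have $\zeta_v>0$, and $\zeta_{v'}<0$ for $v'\neq v$.

The function $G_H$ is built by maxima and minima from linear functions in which $t$ has a negative coefficient. These are positive multiples of functions $g(x_j)-t$ with $g\in\mathcal G$. So $G_H(x,t)$ has the sign of $F_H(x)-t$, where $F_H$ is built by the same maxima and minima from the functions $g(x_j)$. Put
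$$\bar f_H=\min\{\epsilon,\max\{0,F_H\}\}.$$
This function is continuous, and $\bar f_H(x)$ is the length of $\{t\in I:G_H(x,t)>0\}$. By (9),
$$\bar f_H=\bar f_\emptyset+\sum_{\mathbf v\in H}\bar\psi_{\mathbf v},$$
where $\bar\psi_{\mathbf v}(x)$ is the length of $\{t\in I:(x,t)\in D_{\mathbf v}\}$. By Lemma 1 a) and (2), the sets $\{\bar\psi_{\mathbf v}>0\}$ are pairwise disjoint, and
$$\bar\psi_{\mathbf v}(x)=\epsilon\quad\text{if }\lambda_{v_j}(x_j)<\epsilon/8\text{ for all }j. \tag{10}$$

*Step 2: cells on which $\bar f_H$ is constant.* The set $\{2\}$ is good and $\{1\}$ is not. By (9), Lemma 4 therefore applies to both $\{G_H>0\}$ and $\{G_H<0\}$. Take the sections of the resulting partitions at $t=\epsilon$ and $t=0$, respectively. Sections of negligible sets are null sets. So, up to null sets, $\{\bar f_H=\epsilon\}$ and $\{\bar f_H=0\}$ are partitioned into at most $c^hr^{h+c}$ convex polyhedra.

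*Step 3: the other cells.* For almost every $x$ with $0<\bar f_H(x)<\epsilon$, exactly one pair $(j,g)$ with $g\in\mathcal G$ satisfies $\bar f_H(x)=g(x_j)$. Fix such a pair. To simplify the notation let $j=h$, and write $x=(x',y)$ with $y=x_h$.

The signs of $g$, $g-\epsilon$ and all $g-g'$ with $g'\in\mathcal G\setminus\{g\}$ divide $\Omega$, up to a null set, into at most $r^c$ convex sets on which none of these functions vanishes. Fix one of them, $C$, on which $0<g<\epsilon$.

For $y\in C$ and small $\eta>0$, call $(y,g(y)-\eta)$ the *lower point* and $(y,g(y)+\eta)$ the *upper point*. Both are regular. Each lies in $\{\nu<0\}$, in an arm or in a hole, and this set depends neither on $y\in C$ nor on $\eta$. Let $J^-$ and $J^+$ be the sets of those $a$ with $\min_{k\in\Sigma_a}u_k<0$ at the lower and at the upper point, respectively. Since $u_k$ increases in $t$ for $k\in\Sigma_2\cup\Sigma_4$,
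$$J^+\cap\{2,4\}\subseteq J^-. \tag{11}$$

Put $t=g(y)$. We have $\bar f_H(x)=t$ if and only if $G_H(x,t-\eta)>0>G_H(x,t+\eta)$ for all small $\eta>0$. For almost every $x$, the points $(x_j,t)$ with $j<h$ are regular. Then (9) decides this condition from the knowledge of which of the sets $Z^{h-1}_{\rm out}$, $Z^{h-1}_J$ $(J\ne\emptyset)$ and $D_{\mathbf v'}$ $(\mathbf v'\in\Gamma^{h-1})$ contains $(x',t)$. Let $E$ be the union of the sets for which the condition holds.

We check the hypothesis of Lemma 4. Suppose that some $D_{\mathbf v'}$ occurs in $E$. Then $\nu>0$ at the lower point, and $J^-$ is empty or good. If $\nu<0$ at the upper point, choose any $a$ for which $J^-\cup\{a\}$ is good. Then $Z^{h-1}_{\{a\}}$ occurs in $E$.

Assume now that $\nu>0$ at the upper point. Then $J^+$ is not good. The sets $J^-$ and $J^+$ are not both empty, since otherwise both points would lie in the same hole and $G_H$ would not change sign. We need an $a$ such that $J^-\cup\{a\}$ is good and $J^+\cup\{a\}$ is not.

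- If $J^-=\emptyset$, then $\emptyset\ne J^+\subseteq\{1,3\}$ by (11). Take $a=2$ if $1\in J^+$, and $a=4$ otherwise.
- If $2\in J^-$ and $1\notin J^-$, take $a=2$ if $2\in J^+$, and $a=3$ otherwise.
- If $4\in J^-$ and $3\notin J^-$, take $a=4$ if $4\in J^+$, and $a=1$ otherwise.

In each case $Z^{h-1}_{\{a\}}$ occurs in $E$. By Lemma 4, $E$ is partitioned into at most $c^hr^{h+c}$ convex polyhedra $E'$. The sets
$$\{(x',y):\ y\in C,\ (x',g(y))\in E'\}$$
are convex polyhedra. Preimages of negligible sets under $(x',y)\mapsto(x',g(y))$ are null sets. So these polyhedra partition $\{y\in C,\ \bar f_H(x)=g(y)\}$ up to a null set.

Collect these polyhedra over all $j$, $g$ and $C$, and add those of Step 2. Discard the ones of volume zero and take closures. By continuity, we obtain at most $c^hr^{h+c}$ convex polytopes with disjoint interiors which cover $\Omega^h$ and on each of which $\bar f_H$ is linear.

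*Step 4: extension to the cube.* Fix an interior point $o$ of $\Omega^h$. For $x\in[0,1]^{hd_0}$, let $\sigma(x)$ be the least $\sigma\ge1$ for which $\bar x=o+(x-o)/\sigma$ lies in $\Omega^h$. With this $\bar x$, define
$$f_H(x)=\min\{1,\ \sigma(x)\bar f_H(\bar x)/\epsilon\},\qquad\psi_{\mathbf v}=f_{\{\mathbf v\}}-f_\emptyset .$$
These functions are continuous and take values in $[0,1]$. At most one $\bar\psi_{\mathbf v}(\bar x)$ is positive. So the sets $\{\psi_{\mathbf v}>0\}$ are disjoint, and $f_H=f_\emptyset+\sum_{\mathbf v\in H}\psi_{\mathbf v}$.

The cells from Step 3 induce a partition of each of the at most $hr^{2d_0}$ facets of $\Omega^h$. Consider the cone with apex $o$ over a cell of such a facet, and take its part in the cube beyond that facet. This is a convex polytope on which $\sigma$ is linear. If $\bar f_H(z)=w\cdot(z-o)+\beta$ on the cell, then
$$\sigma(x)\bar f_H(\bar x)=w\cdot(x-o)+\beta\sigma(x)$$
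is linear there too. Taking the minimum with 1 cuts the polytope at most once.

Hence every $f_H$ has at most $c^hr^{h+c}$ cells. All linear pieces come from a list of at most $h^2r^c$ functions which does not depend on $H$.

*Step 5: choice of the parameters.* Let $d\ge2d_0$ and $h=\lfloor d/d_0\rfloor$. Regard the $f_H$ as functions on $[0,1]^d$ which ignore the remaining variables. There is an absolute constant $e\ge1$ such that, for $r$ large in terms of $h$, the number of cells is at most $r^{h+e}$ and the list has at most $r^e$ members. For large $K$ take $r=\lfloor K^{1/(h+e)}\rfloor$. Then $f_H\in\mathcal S_K$. Since $h+e>d/d_0$, the list has at most $K^{ed_0/d}$ members.

The set $\{\lambda_v<\epsilon/8\}$ contains the copy of $\Omega$ shrunk towards $\phi(v)$ by the factor $\epsilon/(9M)$. So (10) gives $\|\psi_{\mathbf v}\|_\infty=1$ and, for $r\ge h$,
$$K^{-c}\le r^{-ch}\le\int\psi_{\mathbf v}^2\,dx\le1.$$
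Sort these $r^{2h}$ integrals into $O(\log K)$ intervals $[b,2b]$ with $b\ge K^{-c}$. For large $K$, one interval receives at least
$$(r+1)^{2h-1}\ge K^{(2h-1)/(h+e)}\ge K^{2-(2e+1)d_0/d}$$
of them. If $c_1$ is a sufficiently large absolute constant, we can choose $\psi_1,\dots,\psi_N$ among the corresponding functions. With $f_0=f_\emptyset$, all assertions hold. □

For the upper bound we write a spline as a maximum of minima.

**Lemma 5.** *Let $f\in\mathcal S_K$, and let each cell be the intersection of the cube with at most $L-1$ halfspaces. Then on the cube $f$ is a maximum of $K$ minima of $L$ linear functions. One can always take $L=K$.*

**Proof.** Let $f=g_i$ on the cell $C_i=\{x\in[0,1]^d:g_{i,l}(x)\ge0\text{ for all }l\}$, where $g_i$ and $g_{i,l}$ are linear. By Hoffman (1952), the distance of a point from a nonempty polyhedron is at most a constant, depending on the defining inequalities, times their largest violation at that point. The function $f-g_i$ is Lipschitz on the cube and vanishes on $C_i$. So for large $\beta$ the function
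$$\min\{g_i,\ \min_l(g_i+\beta g_{i,l})\}$$
equals $f$ on $C_i$ and is at most $f$ on the cube. Take the maximum over $i$, repeating terms if necessary.

For the last assertion, separate $C_i$ from each other cell by a hyperplane. The intersection of the cube with the corresponding halfspaces contains $C_i$, and its interior meets no other cell. So it equals $C_i$. □

**Proof of Theorem 2.** a) Theorem 1 of Bagirov, Clausen and Kohler (2009) concerns least squares over maxima of $K$ minima of $L$ linear functions, where $KL\le n^2$. If $m$ is bounded and $\mathbf E\exp(c_2Y^2)<\infty$ for some $c_2>0$, it states that the estimate $m_n$, truncated at $\pm\log(n)$, satisfies
$$\mathbf E\int|m_n-m|^2d\mu\le c_3\frac{KL\log(n)^3}{n}+2\inf_f\int|f-m|^2d\mu . \tag{12}$$
The infimum is over the same class. In their proof, $c_3$ depends only on $d$, $c_2$ and upper bounds for $\|m\|_\infty$ and $\mathbf E\exp(c_2Y^2)$. In our model with $\|m\|_\infty\le1$ we may take $c_2=1/8$, so $c_3=c(d)$. Now take $L=K$ and apply Lemma 5.

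b), c) Let $\mu$ and $b$ be such that $b\le\int\psi_i^2d\mu\le2b$ for all $i$. Put $\beta^2=\min\{B^2,1/(2bn)\}$, and consider the regression functions $\beta f_H\in\mathcal S_K(B)$.

Let $i\notin H$ and $\Delta_i^2=\beta^2\int\psi_i^2d\mu$, so that $\Delta_i^2\le1/n$. The distributions of the sample under $H$ and under $H\cup\{i\}$ have Kullback–Leibler divergence $n\Delta_i^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any function, its squared $L_2(\mu)$ distances from $\beta f_H$ and from $\beta f_{H\cup\{i\}}$ on the set $\{\psi_i>0\}$ add up to at least $\Delta_i^2/2$. So the two expected errors of any estimate on this set add up to at least $\Delta_i^2/4$. Averaging over $H$ and summing over the disjoint sets $\{\psi_i>0\}$ gives
$$R_n(\mathcal S_K(B),\mu)\ge\frac{N\beta^2b}{8}=\min\Big\{\frac{NB^2b}{8},\ \frac{N}{16n}\Big\}.$$

For b), take $B=1$ and the number $b\ge K^{-c_1}\ge1/n$ from Theorem 1. For c), choose points $z_i$ with $\psi_i(z_i)=1$, let $\mu$ be uniform on $\{z_1,\dots,z_N\}$, and take $b=1/N$. □

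**Proof of Corollary 1.** The upper bound is Theorem 2 a) with $K=\lceil(n/\log(n)^3)^{1/(2\alpha+2)}\rceil$.

For the lower bound, note that $\mathcal S_K(K^{-\alpha})\subseteq\mathcal A_\alpha$. Indeed, such a function can be approximated by zero if fewer than $K$ cells are allowed, and by itself otherwise. Now apply Theorem 2 c) with $K=\lceil n^{1/(2\alpha+\gamma)}\rceil$ and $B=K^{-\alpha}$. □

**Proof of Corollary 2.** We may assume $2\le W\le K^2$. At the points $z_i$ chosen above, $f_H(z_i)$ equals 1 for $i\in H$ and 0 otherwise. So the networks, thresholded at $1/2$, produce all $2^N$ subsets of $\{z_1,\dots,z_N\}$.

There are at most $(W+d)^{4W}$ architectures with at most $W$ parameters. By Bartlett et al. (2019), the thresholded networks of one such architecture with at most $\Lambda$ layers have VC dimension at most $cW\Lambda\log(W)$. Sauer's lemma gives
$$2^N\le(W+d)^{4W}(N+1)^{cW\Lambda\log(W)}.$$
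Taking logarithms proves the assertion. □

## References

[1] Aichholzer, O., Aurenhammer, F., Alberts, D., and Gärtner, B. (1995). A novel type of skeleton for polygons. *Journal of Universal Computer Science* **1**, pp. 752–761.

[2] Bagirov, A. M., Clausen, C., and Kohler, M. (2009). Estimation of a regression function by maxima of minima of linear functions. *IEEE Transactions on Information Theory* **55**, pp. 833–845.

[3] Balázs, G. (2026). Near-optimal delta-convex estimation of Lipschitz functions. *Journal of Machine Learning Research* **27**(134), pp. 1–41.

[4] Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* **20**(63), pp. 1–17.

[5] Bosshard, V., and Gärtner, B. (2017). Pseudo unique sink orientations. arXiv:1704.08481.

[6] Chatterjee, S., and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics* **49**, pp. 2531–2551.

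[7] Chen, K.-L., Garudadri, H., and Rao, B. D. (2022). Improved bounds on neural complexity for representing piecewise linear functions. *Advances in Neural Information Processing Systems* **35**.

[8] Diakonikolas, I., Li, J., and Voloshinov, A. (2020). Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.

[9] Han, Q., and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

[10] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49**, pp. 263–265.

[11] León, E., and Ziegler, G. M. (2015). Spaces of convex $n$-partitions. arXiv:1511.02904.

[12] Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* **43**, pp. 297–302.

[13] Shen, Y., Han, Q., and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

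[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[15] Yao, A. C., and Yao, F. F. (1985). A general approach to $d$-dimensional geometric queries. *Proceedings of the 17th ACM Symposium on Theory of Computing*, pp. 163–168.

[16] Zanotti, L. (2025). Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001.
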